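# From Exponential to Doubly Exponential: The Worst-Case Regularization Threshold for Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Multi-view Joint Sparse Representation (RMJSR) model replaces equality constraints by a quadratic loss of weight $\gamma$, and it is expected to behave like its limit once $\gamma$ is large. We determine how large $\gamma$ must be, in the worst case, for an individual test sample. We assume unit-norm views, a noiseless test sample spanned by the $n$ training samples of its class, and a recovery condition that holds with margin $\eta>0$ at $\gamma=\infty$. *First*, we prove that subspace preservation holds beyond an explicit threshold of order $\eta^{-(2^\ell-1)}$, where $\ell\le n$ is given by a simple count. *Second*, we construct examples attaining this exponent for every $\ell$. With two views, a constant margin and entries of constant bit length, the worst-case threshold is $2^{2^{n+O(\log n)}}$. With one view it is at most $2^{O(n)}$. *Third*, we show that this delay also affects the similarity matrix of multi-view subspace clustering, whereas correct classification needs only $\gamma$ of order $1/\eta$.

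## 1 Introduction

Sparse representation methods classify or cluster a data point by expressing it through other points [Wright *et al.*, 2009; Elhamifar and Vidal, 2013]. Their theory asks whether the expression is *subspace-preserving*, that is, whether it uses only points of the correct class. In practice the linear equations are usually replaced by a quadratic loss with a finite weight $\gamma$. A guarantee for $\gamma\to\infty$ is then useful only if the limit takes effect at a reasonable value of $\gamma$.

### 1.1 Single-view Subspace-Preserving Recovery

For one view, recovery conditions are known for both the constrained model [Soltanolkotabi and Candès, 2012; Robinson *et al.*, 2019] and the regularized model [Wang and Xu, 2016]. The passage to the limit is also understood. The dual feasible set is a polyhedron, so the dual point reaches its limit at a finite $\gamma$ [Mangasarian and Meyer, 1979]. For rational data, this value has polynomially many bits.

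### 1.2 Multi-view Subspace-Preserving Recovery

For $V$ views, [Wang, 2024] studies the Multi-view Joint Sparse Representation (MJSR) model, which minimizes $\|\mathbf C\|_{1,2}$ subject to $\mathbf y^v=\mathbf D^v\mathbf C(:,v)$ for all $v$. [Wang *et al.*, 2025] studies the RMJSR model

$$\min_{\mathbf C}\ \|\mathbf C\|_{1,2}+\frac\gamma2\sum_{v=1}^V\|\mathbf y^v-\mathbf D^v\mathbf C(:,v)\|_2^2 .\tag{1}$$

That work gives two kinds of guarantee. Its Universal Multi-view Recovery Condition (UMRC) covers all test samples and does not involve $\gamma$. Its Individual Theoretical Guarantee (ITG) covers one test sample and must be checked anew for each $\gamma$. Its Remarks 1 and 4 identify (1) with MJSR for large $\gamma$, without saying how large.

This suggests an improvement of the ITG: check the condition once, at $\gamma=\infty$, and conclude that recovery succeeds above an explicit value of $\gamma$. We show how far this improvement can go.

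### 1.3 Paper Contributions

We work with unit-norm views and a test sample spanned by the $n$ training samples of its class.

1. *An explicit individual guarantee.* The dual point converges at the rate $\gamma^{-1/(2^\ell-1)}$, where $\ell\le n$. The constant is polynomial in a condition number of the data. A positive limiting margin therefore gives an explicit threshold (Theorem 1).
2. *A matching lower bound.* The exponent is attained for every $\ell$ and every $V\ge2$ (Theorem 2). A two-view example with $n=12$, margin above $1/25$ and entries of denominator $238$ fails for all $3\le\gamma\le10^{615}$, yet succeeds for all large $\gamma$. This is a worst-case phenomenon: after a Gaussian perturbation of the test sample, the mean squared distance to the limit is $O(1/\gamma)$ (Theorem 3).
3. *Applications to classification and clustering.* At positive margin, the predicted label can become correct doubly exponentially earlier than the support (Theorem 4). The similarity matrix used for clustering inherits the delay (Theorem 5).

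## 2 Preliminaries

### 2.1 Notations

We identify a multi-view vector with the concatenation of its views and write $\|\cdot\|$ for the Euclidean norm. The training sample $(\mathbf d_i^1,\dots,\mathbf d_i^V)$ defines a matrix $\mathbf A_i$ by

$$\mathbf A_i\mathbf u=\big(\langle\mathbf d_i^1,\mathbf u^1\rangle,\dots,\langle\mathbf d_i^V,\mathbf u^V\rangle\big)^T .$$

If $\mathbf c_i$ is the $i$-th row of $\mathbf C$, the objective in (1) is $\sum_i\|\mathbf c_i\|+\frac\gamma2\|\mathbf y-\sum_i\mathbf A_i^T\mathbf c_i\|^2$.

The test sample belongs to class 1, whose index set $\mathcal I_1$ has $n$ elements. For $I\subseteq\mathcal I_1$, let $\mathcal R_I$ be the span of the rows of the matrices $\mathbf A_i$, $i\in I$. Put $\mathcal R=\mathcal R_{\mathcal I_1}$ and $d=\dim\mathcal R\le nV$.

**Standing assumptions.** All $\mathbf d_i^v$ and $\mathbf y^v$ are unit vectors, and $\mathbf y\in\mathcal R$. In particular, each $\mathbf A_i$ has orthonormal rows.

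### 2.2 The Regularization Threshold

**Definition 1. (Regularization Threshold)** *RMJSR* succeeds *at $\gamma$ if every optimal solution of (1) has row support in $\mathcal I_1$. It* fails *at $\gamma$ if no optimal solution does. The threshold $\gamma^*$ is the infimum of the $\gamma_0>0$ such that RMJSR succeeds at every $\gamma>\gamma_0$.*

A matrix $\mathbf C$ is optimal for (1) exactly when

$$\mathbf u:=\gamma\Big(\mathbf y-\sum_i\mathbf A_i^T\mathbf c_i\Big)\quad\text{satisfies}\quad\|\mathbf A_i\mathbf u\|\le1,\ \ \langle\mathbf A_i\mathbf u,\mathbf c_i\rangle=\|\mathbf c_i\|\ \text{ for all }i.\tag{2}$$

By strict convexity of the loss, all optimal solutions have the same $\mathbf u$.

**Remark 1.** If the residual were zero, (2) would force $\mathbf C=\mathbf 0$ and hence $\mathbf y=\mathbf 0$. Thus RMJSR never solves MJSR exactly, and only the support can be required to be correct at finite $\gamma$.

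We address three questions.

**Q1.** How can $\gamma^*$ be bounded in terms of the data and the limiting margin?

**Q2.** How far can such a bound be improved?

**Q3.** What follows for multi-view subspace classification and clustering?

## 3 Main Results

### 3.1 Necessary Concepts

**Definition 2. (Dual Path and Margin)** *Let $\mathcal P=\{\mathbf u:\|\mathbf A_i\mathbf u\|\le1\text{ for all }i\in\mathcal I_1\}$. The dual point $\mathbf u_\gamma$ is the projection of $\gamma\mathbf y$ onto $\mathcal P$. The point $\mathbf u_\infty$ is the least-norm maximizer of $\langle\mathbf y,\cdot\rangle$ on $\mathcal P$. For $0<\gamma\le\infty$, put*

$$\psi(\gamma)=\max_{i\notin\mathcal I_1}\|\mathbf A_i\mathbf u_\gamma\|.$$

*The margin is $\eta=1-\psi(\infty)$. We write $\rho=\|\mathbf u_\infty\|$.*

These points exist and lie in $\mathcal R$, because $\mathcal P$ is the sum of $\mathcal R^\perp$ and the compact set $\mathcal P\cap\mathcal R$. The next lemma is standard, and its first half is the ITG of [Wang *et al.*, 2025].

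**Lemma 1.** *RMJSR succeeds at $\gamma$ if $\psi(\gamma)<1$, and fails at $\gamma$ if $\psi(\gamma)>1$.*

*Proof.* Restrict (1) to class 1. Then (2) says that $\gamma\mathbf y-\mathbf u$ is normal to $\mathcal P$ at $\mathbf u$, so $\mathbf u=\mathbf u_\gamma$. If $\psi(\gamma)<1$, a restricted solution padded with zeros satisfies (2) for the full problem. Hence every optimal solution has $\mathbf u=\mathbf u_\gamma$, and (2) forces $\mathbf c_i=\mathbf 0$ outside $\mathcal I_1$. Conversely, an optimal solution supported in $\mathcal I_1$ solves the restricted problem, so (2) gives $\psi(\gamma)\le1$. □

**Definition 3. (Condition Number and Depth)** *The condition number $\kappa$ is the least number such that, for all $I\subseteq\mathcal I_1$,*

*(a) $\|\mathbf x\|\le\kappa\max_{i\in I}\|\mathbf A_i\mathbf x\|$ for every nonzero $\mathbf x\in\mathcal R_I$;*

*(b) $\operatorname{dist}(\mathbf y,\mathcal R_I)$ is either zero or at least $1/\kappa$.*

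*Let $s=\min\{|I|:\mathbf y\in\mathcal R_I\}$. The depth is $\ell=1+\min\{n-s,\ d-V\}$.*

Condition (a) is a circumradius bound for every sub-dictionary of class 1. It gives $\kappa\ge1$ and $\rho\le\kappa$. Neither $\kappa$ nor $\ell$ depends on the other classes.

**Lemma 2.** *If all entries of $\mathbf y$ and of the class-1 samples are integer multiples of $1/Q$, then $\kappa\le2\sqrt d\,Q^d$.*

*Proof.* Choose a basis of $\mathcal R_I$ among the rows of the $\mathbf A_i$, $i\in I$, and let $r\le d$ be its size. Its Gram matrix has trace $r$ and determinant in $[Q^{-2r},1]$. By the AM–GM inequality, the product of its $r-1$ largest eigenvalues is less than $3$. Its least eigenvalue is therefore at least $Q^{-2d}/3$, which gives (a).

If $\mathbf y\notin\mathcal R_I$, then $r+1\le d$. The squared distance is the ratio of the Gram determinants with and without $\mathbf y$, so it is at least $Q^{-2d}$. □

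### 3.2 An Explicit Individual Guarantee

Fix $\gamma$ and put $\mathbf z=\mathbf u_\gamma-\mathbf u_\infty$ and $\delta=-\langle\mathbf y,\mathbf z\rangle\ge0$. The projection inequality $\langle\gamma\mathbf y-\mathbf u_\gamma,\mathbf u_\infty-\mathbf u_\gamma\rangle\le0$ gives

$$0\le\gamma\delta\le\langle\mathbf u_\gamma,\mathbf u_\infty-\mathbf u_\gamma\rangle\le\rho\|\mathbf z\|-\|\mathbf z\|^2.\tag{3}$$

Thus $\|\mathbf u_\gamma\|\le\rho$, $\|\mathbf z\|\le\rho$ and $\gamma\delta\le\rho^2/4$. Our main tool is the following exchange argument.

**Lemma 3.** *Let $\mathbf w$ satisfy $\langle\mathbf y,\mathbf w\rangle=\langle\mathbf y,\mathbf z\rangle$. Suppose that each $i\in\mathcal I_1$ satisfies at least one of*

$$\text{(i) }\mathbf A_i\mathbf w=\mathbf A_i\mathbf z,\qquad\text{(ii) }\mathbf A_i\mathbf w=\mathbf 0,\qquad\text{(iii) }\|\mathbf A_i\mathbf z\|^2\ge4\|\mathbf w\|.$$

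*Then $\|\mathbf z\|\le\|\mathbf w\|$.*

*Proof.* Put $\mathbf z'=\mathbf z-\mathbf w$ and $\mathbf m=(\mathbf u_\gamma+\mathbf u_\infty)/2$. We claim that both points

$$\mathbf u_\infty+\tfrac12\mathbf z'=\mathbf m-\tfrac12\mathbf w,\qquad\mathbf u_\gamma-\tfrac12\mathbf z'=\mathbf m+\tfrac12\mathbf w$$

lie in $\mathcal P$. In case (i), constraint $i$ follows from the left-hand expressions. In case (ii), it follows from the right-hand expressions. In case (iii), the parallelogram law gives

$$\|\mathbf A_i\mathbf m\|\le\sqrt{1-\tfrac14\|\mathbf A_i\mathbf z\|^2}\le1-\tfrac18\|\mathbf A_i\mathbf z\|^2\le1-\tfrac12\|\mathbf w\|,$$

which proves the claim.

Each of $\mathbf u_\infty$ and $\mathbf u_\gamma$ has the least norm among the points of $\mathcal P$ with the same inner product with $\mathbf y$. Since $\mathbf z'\perp\mathbf y$, first-order optimality gives $\langle\mathbf u_\infty,\mathbf z'\rangle\ge0\ge\langle\mathbf u_\gamma,\mathbf z'\rangle$. Hence $\langle\mathbf z,\mathbf z-\mathbf w\rangle\le0$, and the Cauchy–Schwarz inequality completes the proof. □

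We can now answer Q1.

**Theorem 1.** *For every $\gamma>0$,*

$$\|\mathbf u_\gamma-\mathbf u_\infty\|\le4\kappa^2\left(\kappa^2/\gamma\right)^{1/(2^\ell-1)}.\tag{4}$$

*Consequently, if $\eta>0$, then*

$$\gamma^*\le\kappa^2\left(4\kappa^2/\eta\right)^{2^\ell-1}.\tag{5}$$

*If $V=1$, then $\mathbf u_\gamma=\mathbf u_\infty$ for all $\gamma>\kappa^2$, so $\eta>0$ implies $\gamma^*\le\kappa^2$.*

*Proof.* For $\gamma\le\kappa^2$, (4) follows from $\|\mathbf z\|\le\kappa$. Let $\gamma>\kappa^2$, so that $\delta\le1/4$. For $j\ge0$ define

$$\varepsilon_j=4\kappa\Big(\frac{\delta}{4\kappa}\Big)^{2^{-j}},\qquad I_j=\{i\in\mathcal I_1:\|\mathbf A_i\mathbf z\|\le\varepsilon_j\}.$$

Both sequences are nondecreasing, $\varepsilon_0=\delta$, and $\varepsilon_{j+1}^2=4\kappa\varepsilon_j$. We show that $\|\mathbf z\|\le\kappa\varepsilon_\ell$.

*Case 1: $\mathbf y\notin\mathcal R_{I_1}$.* Take the component of $\mathbf y$ orthogonal to $\mathcal R_{I_1}$, and let $\mathbf w$ be the multiple of it with $\langle\mathbf y,\mathbf w\rangle=-\delta$. Definition 3(b) gives $\|\mathbf w\|\le\kappa\varepsilon_0$. Indices in $I_1$ satisfy (ii), and all others satisfy (iii). Lemma 3 gives $\|\mathbf z\|\le\kappa\varepsilon_0$.

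*Case 2: $\mathbf y\in\mathcal R_{I_1}$.* Then $|I_1|\ge s$ and $\dim\mathcal R_{I_1}\ge V$. Each strict inclusion in $\mathcal R_{I_1}\subseteq\dots\subseteq\mathcal R_{I_{\ell+1}}$ adds an index and a dimension, so at most $\ell-1$ inclusions are strict. Choose $1\le j\le\ell$ with $\mathcal R_{I_j}=\mathcal R_{I_{j+1}}$, and let $\mathbf w$ be the projection of $\mathbf z$ onto this space.

Then $\langle\mathbf y,\mathbf w\rangle=\langle\mathbf y,\mathbf z\rangle$, and indices in $I_{j+1}$ satisfy (i). Definition 3(a), applied to $I_j$, gives $\|\mathbf w\|\le\kappa\varepsilon_j$. Hence all other indices satisfy (iii), and Lemma 3 gives $\|\mathbf z\|\le\kappa\varepsilon_j$.

Now put $\zeta=\|\mathbf z\|/(4\kappa^2)$. The bound $\|\mathbf z\|\le\kappa\varepsilon_\ell$ and (3) give

$$\zeta^{2^\ell}\le\frac{\delta}{4\kappa}\le\frac{\|\mathbf z\|}{4\gamma}=\frac{\kappa^2\zeta}{\gamma}.$$

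This proves (4). Since $\psi(\gamma)\le1-\eta+\|\mathbf z\|$, Lemma 1 gives (5).

Finally, let $V=1$ and $\gamma>\kappa^2$. The normal cone $\mathcal N$ of $\mathcal P$ at $\mathbf u_\gamma$ is generated by signed class-1 samples. It contains $\mathbf y-\mathbf u_\gamma/\gamma$, so $\operatorname{dist}(\mathbf y,\mathcal N)<1/\kappa$. The projection of $\mathbf y$ onto $\mathcal N$ is a positive combination of some generators, indexed by $I$, and the residual is orthogonal to them. Thus $\operatorname{dist}(\mathbf y,\mathcal N)=\operatorname{dist}(\mathbf y,\mathcal R_I)$, which is zero by Definition 3(b). So $\mathbf u_\gamma$ maximizes $\langle\mathbf y,\cdot\rangle$ on $\mathcal P$. Its norm is at most $\rho$, so it equals $\mathbf u_\infty$. □

**Remark 2.** If $\eta<0$, then (4) and Lemma 1 give failure for all large $\gamma$. Apart from the boundary case $\eta=0$, a positive margin is therefore necessary.

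**Geometric Interpretation of the Guarantee.** The set $\mathcal P$ is an intersection of round cylinders. If two points differ by $t$ across a cylinder, their midpoint has slack of order $t^2$ in it. This slack absorbs errors from the other constraints, at the cost of one square root in each round.

### 3.3 A Matching Lower Bound

We answer Q2 by showing that all $\ell$ square roots can occur.

**Theorem 2.** *Let $V\ge2$, $\ell\ge1$ and $0<\eta\le1/20$. There is a two-class instance with $V$ views, $n=\ell+V$, $s=V+1$, depth $\ell$ and margin $\eta$ that has the following properties.*

*(a) Class 2 has one sample, and the two class subspaces are independent in every view. Class 1 and $\mathbf y$ do not depend on $\eta$.*

*(b) For every $\gamma\ge3$, $\ \|\mathbf u_\gamma-\mathbf u_\infty\|\ge\min\{1/4,\ (2\gamma)^{-1/(2^\ell-1)}\}$.*

*(c) RMJSR fails whenever $3\le\gamma\le\frac12(5\eta)^{-(2^\ell-1)}$.*

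*(d) For one value $\eta\in(1/25,1/20)$, all entries are integer multiples of $1/238$.*

*Proof.* **Step 1: class 1 and the test sample.** Index the views modulo $V$. Give each view $v$ three distinct coordinate vectors $\mathbf h^v,\mathbf e^v,\mathbf g^v$. For $j=0,\dots,\ell$, give view $j$ three further coordinates, and let $\mathbf f_j$ have entries $\frac12$ there and zeros elsewhere. Then $\|\mathbf f_j\|^2=\frac34$, and

$$\mathbf p_j=\tfrac12\mathbf h^j+\mathbf f_j,\qquad\mathbf q_j=\tfrac12\mathbf h^j-\mathbf f_j$$

are unit vectors. Class 1 has two kinds of sample.

- For each view $v$, the *anchor* $v$ equals $\mathbf h^v$ in view $v$.
- For $j=1,\dots,\ell$, the *link* $j$ equals $\mathbf p_{j-1}$ in view $j-1$ and $\mathbf q_j$ in view $j$.

In every view $v$ not specified above, a sample equals $\mathbf e^v$. The test sample has the unit-norm views

$$\mathbf y^0=\tfrac17(8\mathbf h^0-3\mathbf q_0)=\tfrac17(5\mathbf h^0+3\mathbf p_0),\qquad\mathbf y^v=\mathbf h^v\quad(v\ne0).$$

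The anchors and link 1 represent $\mathbf y$. Conversely, every representation uses link 1, the only sample involving $\mathbf f_0$. In each view $v$ it must also produce a nonzero multiple of $\mathbf h^v$. This requires anchor $v$, or a pair $\mathbf p_j,\mathbf q_j$ with $j\ge1$ and $j\equiv v$, and hence link $j+1$. These additional samples are distinct for distinct $v$, so $s=V+1$. Since $d=2V+\ell+1$, the depth is $\ell$.

**Step 2: a scalar program.** Fix $\gamma\ge3$, and let $(q_0,\dots,q_\ell)$ be the unique solution of

$$\min\ \frac{3\gamma}7q_0+\frac23\sum_{j=0}^\ell\Big(q_j-\frac12\Big)^2\quad\text{s.t.}\quad(1-q_{j-1})^2+q_j^2\le1,\quad1\le j\le\ell.\tag{6}$$

Feasibility forces $q_j\ge0$ for $j<\ell$. Replacing every $q_j$ by $\min\{|q_j|,\frac12\}$ preserves feasibility and does not increase the objective. Hence $0\le q_j\le\frac12$ for all $j$.

The point $(\frac12,\dots,\frac12)$ is strictly feasible, so the constraints have Lagrange multipliers $x_j/2\ge0$. Put

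$$\alpha_{j-1}=x_j(1-q_{j-1}),\quad\beta_j=x_jq_j\quad(1\le j\le\ell),\qquad\alpha_\ell=0,\quad\beta_0=\tfrac{3\gamma}7.$$

Stationarity reads

$$\beta_j-\alpha_j=\tfrac23(1-2q_j)\ge0\qquad(0\le j\le\ell),\tag{7}$$

and therefore

$$\beta_j=\frac{q_j}{1-q_{j-1}}\,\alpha_{j-1}\le\frac{q_j}{1-q_{j-1}}\,\beta_{j-1}\qquad(1\le j\le\ell).\tag{8}$$

If $x_j=0$, then $\beta_j=0$. If $x_j>0$, constraint $j$ is tight, so $1-q_{j-1}\ge\sqrt3/2$. In both cases $\beta_j\le\beta_{j-1}/\sqrt3$. Since $V\ge2$, every view $v$ satisfies

$$\sum_{j\equiv v}\beta_j\le\tfrac32\beta_0=\tfrac9{14}\gamma.\tag{9}$$

**Step 3: the dual point.** We claim that $\mathbf u_\gamma$ equals

$$\mathbf u=\sum_v\mathbf h^v+\frac23\sum_{j=0}^\ell(1-2q_j)\mathbf f_j.$$

Its inner products with $\mathbf h^v,\mathbf e^v,\mathbf p_j,\mathbf q_j$ are $1,\ 0,\ 1-q_j,\ q_j$, respectively. Thus $\mathbf u\in\mathcal P$. Each anchor constraint is tight, with outer normal $\mathbf h^v$.

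The constraint of link $j$ is tight whenever $x_j>0$, with outer normal $\mathbf n_j=(1-q_{j-1})\mathbf p_{j-1}+q_j\mathbf q_j$. By (7),

$$\frac{3\gamma}7\mathbf q_0+\sum_{j=1}^\ell x_j\mathbf n_j=\sum_{j=0}^\ell(\alpha_j\mathbf p_j+\beta_j\mathbf q_j)=\sum_{j=0}^\ell\Big(\frac{\alpha_j+\beta_j}2\,\mathbf h^j-\frac23(1-2q_j)\mathbf f_j\Big).$$

It follows that $\gamma\mathbf y-\mathbf u=\sum_jx_j\mathbf n_j+\sum_v\mu_v\mathbf h^v$, where (7) and (9) give

$$\mu_v\ge\gamma-1-\sum_{j\equiv v}\beta_j\ge\tfrac5{14}\gamma-1>0.$$

So $\gamma\mathbf y-\mathbf u$ is normal to $\mathcal P$ at $\mathbf u$, which proves the claim.

Comparison with the feasible point $(0,\dots,0)$ in (6) shows that $q_0\to0$ as $\gamma\to\infty$. Since $q_j^2\le2q_{j-1}$, every $q_j$ tends to zero. By Theorem 1,

$$\mathbf u_\infty=\sum_v\mathbf h^v+\frac23\sum_j\mathbf f_j,\qquad\rho^2=V+\frac{\ell+1}3.\tag{10}$$

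**Step 4: slow convergence.** Suppose that $q_\ell\le\frac14$. Then $\beta_\ell\ge\frac13$ by (7). By (8), every $\beta_j$ is positive, so every constraint of (6) is tight. Hence $q_j^2=q_{j-1}(2-q_{j-1})\ge q_{j-1}$, and $q_j\le q_\ell^{2^{\ell-j}}$. This gives

$$\prod_{j=1}^\ell q_j\le q_\ell^{2^\ell-1},\qquad\prod_{j=0}^{\ell-1}(1-q_j)\ge1-\sum_{j<\ell}q_j\ge\frac{14}{15}.$$

Multiplying the inequalities (8), we obtain

$$\frac13\le\beta_\ell\le\frac{3\gamma}7\cdot\frac{15}{14}\,q_\ell^{2^\ell-1}.$$

Thus, for every $\gamma\ge3$,

$$q_\ell\ge\min\{1/4,\ (2\gamma)^{-1/(2^\ell-1)}\}.\tag{11}$$

Since $q_\ell=\langle\mathbf q_\ell,\mathbf u_\gamma-\mathbf u_\infty\rangle$, this proves (b).

**Step 5: class 2.** Put $c=7(1-\eta)/\sqrt{58}<1$. The class-2 sample $\mathbf a$ has

$$\mathbf a^{\ell-1}=c\,\mathbf h^{\ell-1}+\sqrt{1-c^2}\,\mathbf g^{\ell-1},\qquad\mathbf a^\ell=\frac c7(3\mathbf h^\ell+5\mathbf q_\ell)+\sqrt{1-c^2}\,\mathbf g^\ell,$$

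and $\mathbf a^v=\mathbf g^v$ in every other view. Each view is a unit vector with a nonzero $\mathbf g^v$ component, which proves (a). By Step 3, $\psi(\infty)=c\sqrt{58}/7=1-\eta$, and

$$\psi(\gamma)=\frac c7\sqrt{58+30q_\ell+25q_\ell^2}\ \ge\ (1-\eta)\Big(1+\frac{q_\ell}4\Big).$$

In the range given in (c), inequality (11) yields $q_\ell\ge5\eta$. Hence $\psi(\gamma)\ge(1-\eta)(1+5\eta/4)>1$, and Lemma 1 proves (c).

For (d), take $c=15/17$. Then $\sqrt{1-c^2}=8/17$ and $\eta=1-15\sqrt{58}/119\in(1/25,1/20)$. □

In this family, $\kappa$ does not depend on $\eta$. Hence the exponents in (4) and (5) are both optimal for every $\ell$ and every $V\ge2$. At fixed precision and fixed margin, we obtain the following separation.

**Corollary 1.** *Let $\Gamma_V(n)$ be the supremum of $\gamma^*$ over instances with $V$ views, $n$ samples in class 1, margin at least $1/25$, and entries in $\frac1{238}\mathbb Z$. Then $\Gamma_1(n)\le4n\cdot238^{2n}$. For $V\ge2$ and $n\ge V+2$,*

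$$n-V\ \le\ \log_2\log_2\Gamma_V(n)\ \le\ n+\log_2(nV)+O(1).$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 2, using $\ell\le n$ and $d\le nV$. For the lower bound, use the instance of Theorem 2(d) with $\ell=n-V\ge2$. It fails at $\gamma=\frac12\cdot4^{2^\ell-1}=2^{2^{\ell+1}-3}\ge2^{2^\ell}$. □

**Remark 3.** By independence of the subspaces, MJSR succeeds on every test sample of either class in these instances. The samples are also well spread. For $V=\ell+1$, class 1 has dimension $3$ in each view. On $\mathcal P$, the inner products with $\mathbf h^v$, $\mathbf e^v$ and $\mathbf f_j$ are at most $1$, $1$ and $3/2$ in absolute value. The multi-view circumradius of [Wang, 2024] is therefore at most $\sqrt5$. So the threshold can be doubly exponential in $V$ while the dimension per view, circumradius, margin and precision all stay constant.

**Geometric Interpretation of the Lower Bound.** The links couple the views so that $q_{j-1}\approx q_j^2/2$. The test sample penalizes only $q_0$, while the wrong-class sample detects only $q_\ell$. Moving $q_\ell$ by a constant shortens the dual point at a doubly exponentially small cost in $\langle\mathbf y,\mathbf u\rangle$. Only a doubly exponentially large $\gamma$ prevents this move.

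### 3.4 Perturbed Test Samples

The lower bound requires a specially placed test sample. In the next theorem only, we drop the normalization of $\mathbf y$.

**Theorem 3.** *Let $r$ be the largest norm of a point in $\mathcal P\cap\mathcal R$. If $\mathbf y$ is Gaussian in $\mathcal R$, with any mean and covariance $\sigma^2\mathbf I$, then*

$$\mathbb E\|\mathbf u_\gamma-\mathbf u_\infty\|^2\le\frac{d\,r^3}{\sigma\gamma}.$$

*Proof.* We use a gradient comparison for convex functions, as in [Chazal *et al.*, 2010]. Let $F(\mathbf y)$ and $F_\gamma(\mathbf y)$ be the maxima over $\mathcal P\cap\mathcal R$ of $\langle\mathbf y,\mathbf u\rangle$ and $\langle\mathbf y,\mathbf u\rangle-\|\mathbf u\|^2/(2\gamma)$, respectively. Both functions are convex and $r$-Lipschitz. Their gradients are $\mathbf u_\infty$ and $\mathbf u_\gamma$ almost everywhere.

Restrict $\phi=F-F_\gamma-r^2/(4\gamma)$ to a line. Then $|\phi|\le r^2/(4\gamma)$ and $|\phi'|\le2r$, and $\phi'$ has total variation at most $4r$. Integration by parts gives $\int(\phi')^2\le2r^3/\gamma$. The conditional Gaussian density on the line is less than $1/(2\sigma)$. Summing over $d$ orthogonal directions proves the bound. □

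### 3.5 Discussion and Comparison with Other Works

**Comparison to [Wang, 2024] and [Wang *et al.*, 2025].** These works treat the constrained model, a fixed $\gamma$, or all test samples at once. Theorem 1 covers one test sample on an explicit half-line of values of $\gamma$. Theorem 2 concerns the actual solutions of (1), so no sharper sufficient condition can avoid it.

**Comparison to work on the group Lasso.** RMJSR is a group Lasso, and $\mathbf u_\infty$ is a minimal-norm certificate in the sense of [Duval and Peyré, 2015]. It is known that such a certificate controls the support once the penalty is sufficiently small [Fadili *et al.*, 2018; Poon and Peyré, 2023]. Thus the finiteness of $\gamma^*$ is not new. To our knowledge, the explicit bound, its optimal exponent and the doubly exponential lower bound are new.

**Comparison to work on error bounds.** Exponents of the form $2^{-k}$ are classical for convex quadratic inequalities [Wang and Pang, 1994] and linear matrix inequalities [Sturm, 2000]. Repeated squaring underlies the extremal examples there, as well as Khachiyan's example in semidefinite programming (see [Pataki and Touzov, 2024]). We borrow this idea.

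Those error bounds control the distance to a solution set, with a constant depending on the system. Theorem 1 controls the distance to the particular point $\mathbf u_\infty$, with a constant polynomial in $\kappa$. The upper bound in Corollary 1 depends on this explicit constant. Theorem 2 realizes repeated squaring with only two views and unit-norm samples, and proves that the dual path follows the slow direction.

## 4 Application to Multi-view Subspace Classification and Clustering

We now answer Q3. The classifier of [Wang *et al.*, 2025] solves (1) and returns the class $k$ that minimizes

$$r_k=\sum_v\Big\|\mathbf y^v-\sum_{i\in\mathcal I_k}\mathbf C(i,v)\,\mathbf d_i^v\Big\|.$$

**Theorem 4.** *If $\eta>0$, every optimal solution of (1) satisfies $\sum_{i\notin\mathcal I_1}\|\mathbf c_i\|\le\rho^2/(4\eta\gamma)$. The classifier returns class 1 whenever*

$$\gamma>\frac1{\sqrt V}\Big(\rho+\frac{\rho^2}{2\eta}\Big).$$

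*Proof.* Let $\omega=\sum_{i\notin\mathcal I_1}\|\mathbf c_i\|$, and take $\mathbf u$ from (2). Since $\mathbf u\in\mathcal P$, we have $\langle\mathbf u-\mathbf u_\infty,\mathbf y\rangle\le0$. Hence

$$\eta\omega\le\sum_i\langle\mathbf A_i(\mathbf u-\mathbf u_\infty),\mathbf c_i\rangle=\Big\langle\mathbf u-\mathbf u_\infty,\ \mathbf y-\frac{\mathbf u}\gamma\Big\rangle\le\frac{\rho\|\mathbf u\|-\|\mathbf u\|^2}\gamma.$$

This gives the bound on $\omega$, and also $\|\mathbf u\|\le\rho$. Thus $r_1\le\sqrt V(\rho/\gamma+\omega)$, while $r_k\ge V-\sqrt V\omega$ for $k\ne1$. The stated condition gives $r_1<r_k$. □

By (10), the two-view instances of Theorem 2(d) are classified correctly once $\gamma$ exceeds a constant multiple of $n$. A classification guarantee obtained through exact subspace preservation can therefore overestimate the required $\gamma$ by a doubly exponential factor.

The clustering method of [Wang *et al.*, 2025] solves (1) for each data point, using the remaining points as the dictionary. An entry $Z_{ij}$ of its similarity matrix is nonzero exactly when one of the points $i,j$ is used to represent the other.

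**Theorem 5.** *For every $n\ge4$, there are $2n+3$ two-view samples, with repetitions, that have the following properties. They have unit-norm views and entries in $\frac1{238}\mathbb Z$, and they form two classes with independent subspaces. The similarity matrix is not subspace-preserving for any $3\le\gamma\le2^{2^{n-1}-3}$, but it is subspace-preserving for all sufficiently large $\gamma$.*

*Proof.* Take the instance of Theorem 2(d) with $V=2$ and $\ell=n-2$. The data set consists of $\mathbf y$ and two copies of each of the $n+1$ training samples.

Let $\mathbf x$ be a duplicated sample and let $\gamma\ge3$. The unit vector $\mathbf x/\sqrt2$ satisfies every dual constraint. The constraint of the other copy of $\mathbf x$ is tight there, with outer normal $\mathbf x$. Hence $\mathbf x/\sqrt2$ is the dual point of $\mathbf x$. Samples of different classes are parallel in no view, so $\psi(\gamma)<1$ and RMJSR succeeds for $\mathbf x$.

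For $\mathbf y$, duplication changes neither $\mathcal P$ nor $\psi$. Theorem 2 gives failure in the stated range, and Theorem 1 gives eventual success. □

**Remark 4.** Theorem 5 of [Wang *et al.*, 2025] states an equivalence between subspace preservation of $\mathbf Z$ and a leave-one-out UMRC. In our example the first property depends on $\gamma$, while the second does not. That condition should therefore be read as sufficient only.

## 5 Numerical Illustration

Table 1 evaluates the proved bounds for entries in $\frac1{238}\mathbb Z$. No simulation is involved.

| $n$ | One view: recovery succeeds for | Two views: recovery fails for | Two views: label is correct for |
|---|---|---|---|
| 8 | $\gamma\ge10^{40}$ | $3\le\gamma\le10^{37}$ | $\gamma\ge34$ |
| 12 | $\gamma\ge10^{59}$ | $3\le\gamma\le10^{615}$ | $\gamma\ge52$ |
| 16 | $\gamma\ge10^{78}$ | $3\le\gamma\le10^{9863}$ | $\gamma\ge64$ |

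Table 1: The one-view column holds for every instance with positive margin. The two-view columns refer to the instance of Theorem 2(d).

At $n=12$, the threshold already exceeds the largest double-precision number. The wrong-class coefficients are nonzero throughout the failure range, although Theorem 4 shows that they are $O(1/\gamma)$.

## 6 Conclusions

For noiseless unit-norm data, a positive limiting margin gives an individual guarantee for RMJSR above an explicit threshold. The exponent $2^\ell-1$ in this threshold cannot be improved. At fixed precision and margin, a second view raises the worst-case threshold from at most exponential to doubly exponential in the class size. The lower bound concerns exact subspace preservation for specially placed test samples, and correct classification can begin much earlier.

## References

[Chazal *et al.*, 2010] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Boundary measures for geometric inference. *Found. Comput. Math.*, 10, 2010.

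[Duval and Peyré, 2015] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15, 2015.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35, 2013.

[Fadili *et al.*, 2018] J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28, 2018.

[Mangasarian and Meyer, 1979] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 17, 1979.

[Pataki and Touzov, 2024] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.*, 34, 2024.

[Poon and Peyré, 2023] C. Poon and G. Peyré. Super-resolved Lasso. arXiv:2311.09928, 2023.

[Robinson *et al.*, 2019] D. P. Robinson, R. Vidal, and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: theoretical analysis. arXiv:1912.13091, 2019.

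[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40, 2012.

[Sturm, 2000] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 2000.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[Wang and Pang, 1994] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31, 1994.

[Wang and Xu, 2016] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *J. Mach. Learn. Res.*, 17, 2016.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

[Wright *et al.*, 2009] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 31, 2009.
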